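# How Much Smoothing Does Preconditioned Momentum Need? Tight Bounds for Stationary Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is often combined with a diagonal preconditioner updated by exponential smoothing. For smooth strongly convex problems, Trifonov et al. bound the complexity of the Preconditioned Nesterov method by $\mathcal O(\sqrt{\kappa\chi}\log(1/\varepsilon))$, where $\kappa$ and $\chi$ are the condition numbers of the objective and of the scaling. Their proof needs the smoothing parameter $\beta_2$ to be very close to one. We determine how the best complexity depends on $\beta_2$ for *stationary* methods, which combine past iterates and scaled gradients with constant coefficients.

Let $\delta=(1-\beta_2)\chi^p$, with $p=1$ for linear and $p=2$ for quadratic smoothing. A method with two momentum terms keeps the accelerated rate up to $\delta\asymp\kappa^{-1/2}$, which no constant tuning of Heavy Ball or Nesterov does. Beyond this point the optimal complexity grows continuously under quadratic smoothing, but jumps by a factor $\sqrt\chi$ under linear smoothing. For large $\kappa,\chi$ and outside a window around the jump, our lower bounds match up to constants for bounded memory, and up to an arbitrarily small power of $\kappa\chi$ for arbitrary memory.

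## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}f(x)$$
with an $L$-smooth, $\mu$-strongly convex $f$. Two standard ways to speed up Gradient Descent are momentum [2, 3] and a diagonal scaling matrix, as in Adam [4], OASIS [5] and AdaHessian [6].

Trifonov et al. [1] combine the two in the Preconditioned Heavy Ball (PHB) and Preconditioned Nesterov (PN) methods. For scaling matrices between $eI$ and $\Gamma I$, they bound the complexity of PN by $\mathcal O(\sqrt{\kappa\chi}\log(1/\varepsilon))$, where $\kappa=L/\mu$ and $\chi=\Gamma/e$. Their Theorem 2 does not mention $\beta_2$, but its proof uses $(1-\beta_2)\chi^p=\mathcal O(1/\sqrt{\kappa\chi})$. We ask whether PN needs this condition, whether other momentum schemes can relax it, and what can be achieved when it fails.

**Our contribution.** The lower bounds below are for sufficiently large $\kappa,\chi$ and unrestricted dimension.

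- We give a method with two momentum terms that keeps the rate of [1] while $1-\beta_2$ is larger by a factor of order $\sqrt\chi$. It has a guarantee for every $\beta_2$.
- We prove that this guarantee is optimal among stationary methods, outside a window around one critical value for linear smoothing. The gap is a constant for bounded memory and $(\kappa\chi)^{o(1)}$ in general.
- For $\chi\le\kappa$, we show that PN with constant parameters needs the condition of [1], up to a constant, to keep its rate. Without the condition, the tuning of [1] can diverge.
- For $\mu<e\le\Gamma<L$, the lower bounds hold with scaling matrices that the OASIS and AdaHessian rules generate from the objective itself.

## 2 Related Works

Knyazev and Lashuk [7] show that arbitrary changes of a full preconditioner can reduce conjugate gradients to steepest descent. Vasin and Gasnikov [8] prove lower bounds under relative gradient errors. These bounds do not restrict the perturbation to a slowly changing diagonal matrix. Dvinskikh et al. [9] give upper bounds for consensus that depend on the drift of the gossip matrix, and Kovalev [10] studies acceleration with AdaGrad-type preconditioners. We know of no earlier lower bound that quantifies the role of $\beta_2$ in the setting of [1].

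Our class of methods follows Arjevani et al. [11]. The bound $\Omega(\sqrt{\kappa\chi})$ is classical, since it holds for a fixed preconditioner, and our derivation of it is the gain-margin argument of Ugrinovskii et al. [12].

Our hard instances build on the cycles of Goujaud et al. [13] and on smooth convex interpolation [14]. Spiral trajectories also appear in Hernanz [15]. The correlation inequalities are of Zames–Falb type [16], and lifting a scalar signal to all its shifts is close to Kharitenko and Scherer [17]. What we add is a growing scaling entry that drives the instability, and an analysis of the time scales on which smoothing permits it.

Several momentum terms are used in Aggregated Momentum [18]. Our method was motivated by the two-level structure of Catalyst [19].

## 3 Preliminaries, requirements and notations

We write $\langle x,y\rangle_A=\langle x,Ay\rangle$ and $\|x\|_A^2=\langle x,x\rangle_A$. Functions of diagonal matrices act on the diagonal entries.

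### 3.1 Objective function

**Assumption 1.** The function $f$ belongs to the class $\mathcal F(\mu,L)$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Its minimizer is $x^*$.

### 3.2 Preconditioning

For $\beta_2\in(0,1)$, the linear ($p=1$) and quadratic ($p=2$) rules of [1] are
$$D_k^p=\beta_2D_{k-1}^p+(1-\beta_2)H_k^p,\qquad \hat D_k=\max\{e,D_k\}.\tag{1}$$

**Assumption 2.** The matrices $D_{-1}$ and $H_k$ are diagonal, with $eI\preceq D_{-1}\preceq\Gamma I$ and $|H_k|\preceq\Gamma I$.

The assumption in [1] bounds only $D_k$, but the one-step growth estimate used there also needs a bound on $H_k$. Our hard instances have $eI\preceq H_k\preceq\Gamma I$, so they satisfy both assumptions. Put
$$\delta=(1-\beta_2)\chi^p,\qquad\bar\delta=\min\{1,\delta\},\qquad\Delta=\kappa\delta\bar\delta.$$
Note that $\Delta\le1$ exactly when $\delta\le\kappa^{-1/2}$. From (1),
$$eI\preceq\hat D_k\preceq\Gamma I,\qquad\hat D_{k+1}^p\preceq\hat D_k^p+\delta e^pI.\tag{2}$$

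### 3.3 Stationary methods

A lower bound must restrict the method, which could otherwise ignore the preconditioner. A *stationary method with memory $r$* is
$$y_{k+1}=\sum_{j=0}^{r-1}\big(\alpha_jy_{k-j}-\gamma_ju_{k-j}\big),\qquad u_k=\hat D_k^{-1}\nabla f(y_k),\tag{3}$$
where $\sum_j\alpha_j=1$ and $\gamma_0\ne0$. It starts from rest: $y_k=y_0$ and $u_k=0$ for $k<0$. The memory and the real coefficients may depend on $\mu,L,e,\Gamma,\beta_2,p$. PHB and PN with constant parameters have memory two.

A *run* is an execution of (3), in any dimension, under Assumptions 1 and 2. A method has *complexity* $N\ge1$ if every run satisfies
$$\limsup_{k\to\infty}\|y_k-x^*\|^{1/k}\le\exp(-1/N).$$

## 4 Algorithms and Theoretical Results

Our bounds are expressed through
$$N_*=\begin{cases}\sqrt{\kappa\chi},&\Delta\le1,\\ \kappa\bar\delta\chi,&\Delta>1,\ p=1,\\ \kappa\bar\delta\sqrt{\chi\min\{\chi,\Delta\}},&\Delta>1,\ p=2.\end{cases}$$

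To define the method, let $a=\min\{1,\max\{100\delta,\kappa^{-1/2}\}\}$ and
$$M=\begin{cases}1,&p=1,\ \delta\sqrt\kappa\le1/400,\\ \chi,&p=1,\ \delta\sqrt\kappa>1/400,\\ \min\{\chi,\max\{1,200\kappa a\delta\}\},&p=2.\end{cases}$$
Then set
$$b=\frac1{400\kappa aM},\quad\rho=b\sqrt{\frac M\chi},\quad\sigma=1+\rho+(1-a)b,\quad\alpha=(1-a)b+a\Big(1+\rho-\frac\rho b\Big).$$

> **Algorithm 1: Preconditioned Double Momentum**
>
> **Require:** $x_{-1}=x_0$ and $q_0=0$. For $k=0,1,2,\dots$:
>
> 1. $y_k=x_k+\sigma^{-1}\big((1-a)(x_k-x_{k-1})+\alpha q_k\big)$
> 2. Update $\hat D_k$ by (1)
> 3. $x_{k+1}=y_k-\frac{e}{4L\sigma}\hat D_k^{-1}\nabla f(y_k)$
> 4. $q_{k+1}=(1-b)q_k+b(x_{k+1}-x_k)$

This is a linear system with three state vectors, driven by the scaled gradients. By the Cayley–Hamilton theorem it has the form (3) with $r=3$.

> **Theorem 1.** Under Assumptions 1 and 2, for every $\beta_2\in(0,1)$, Algorithm 1 satisfies
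> $$f(x_K)-f(x^*)\le3\exp\Big(-\frac{K}{6000\,\kappa a\sqrt{M\chi}}\Big)\big(f(x_0)-f(x^*)\big),$$
> and it has complexity $\mathcal O(\kappa a\sqrt{M\chi})$.

Substituting $a$ and $M$ gives the following.

> **Corollary 1.** Algorithm 1 has complexity $\mathcal O(N_*)$, unless $p=1$ and $1/400<\delta\sqrt\kappa\le1$. In that case it has complexity $\mathcal O(\chi\sqrt\kappa)$.

Our main result is the converse.

> **Theorem 2.** For every $\epsilon>0$ there is $C=C(\epsilon)$ with the following property. Let $\kappa,\chi\ge C$ and $W=C(\kappa\chi)^\epsilon$. If $p=1$, assume that $\Delta\notin(1,W)$. Then every stationary method of complexity $N$, whatever its memory, has
> $$N\ge N_*/W.$$
> For methods with memory at most $r$, the same statement holds with $W=C=C(r)$.

> **Corollary 2.** For fixed $\beta_2$ and $\kappa,\chi\to\infty$, every stationary method has $N\ge(\kappa\chi)^{1-o(1)}$ under either rule.

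Methods with one momentum term lose acceleration earlier.

> **Theorem 3.** There is an absolute constant $C$ such that the following holds for $\kappa,\chi\ge C$ and $\delta\ge C/\kappa$.
>
> (a) PHB and PN, with any constant step size and any constant momentum in $[0,1)$, have $N\ge\kappa\chi\bar\delta/C$.
>
> (b) Every stationary method with memory two has $N\ge\min\{\kappa\chi\bar\delta,\sqrt{\kappa\chi/\bar\delta}\}/C$.
>
> (c) If also $\delta\ge C/\sqrt{\kappa\chi}$, then PN with the parameters of [1, Theorem 2] has an unbounded run.

Call a run a *Hessian run* if $f$ is $C^2$ near each $y_k$ and $H_k=\nabla^2f(y_k)$ is diagonal with entries in $[e,\Gamma]$. In such a run, the estimate $\operatorname{diag}(v\odot\nabla^2f(y_k)v)$ used by OASIS and AdaHessian equals $H_k$ for every sign vector $v$.

**Proposition 1.** If $\mu<e\le\Gamma<L$, Theorems 2 and 3 remain true when only Hessian runs are allowed.

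## 5 Discussion of the results

For large $\chi\le\kappa$ and bounded memory $r\ge3$, the orders of complexity are as follows.

| Range of $\delta$ | PHB and PN, at least | Optimal, $p=2$ | Optimal, $p=1$ |
|---|---|---|---|
| $\delta\lesssim(\kappa\chi)^{-1/2}$ | $\sqrt{\kappa\chi}$ | $\sqrt{\kappa\chi}$ | $\sqrt{\kappa\chi}$ |
| $(\kappa\chi)^{-1/2}\ll\delta\ll\kappa^{-1/2}$ | $\kappa\chi\delta$ | $\sqrt{\kappa\chi}$ | $\sqrt{\kappa\chi}$ |
| $\kappa^{-1/2}\ll\delta\le\sqrt{\chi/\kappa}$ | $\kappa\chi\delta$ | $\kappa\delta^2\sqrt{\kappa\chi}$ | $\kappa\chi\delta$ |
| $\delta\ge\sqrt{\chi/\kappa}$ | $\kappa\chi\bar\delta$ | $\kappa\chi\bar\delta$ | $\kappa\chi\bar\delta$ |

The analysis of PN in [1] covers the first row. Three points help to read the others.

1. **The instability.** A scaling entry acts as a mass. A coordinate is set in motion while it is light and stopped after it has become heavy, which creates energy. Our objectives pass this energy from one coordinate to the next.
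2. **The two rules.** The linear rule lets an entry grow by about $\delta e$ per step at every level well below $\Gamma$. Under the quadratic rule, growth slows as the entry increases. Acceleration can then resume above the level $Me$, which removes the jump.
3. **The scope.** The lower bounds do not cover time-varying or adaptive coefficients. They also exclude methods that apply the current matrix to stored gradients, as Adam does. We do not claim them for the particular choice $H_k=\operatorname{diag}|\nabla f(y_k)|$.

## 6 Conclusion

For stationary methods of bounded memory $r\ge3$ and large $\kappa,\chi$, the rate $\sqrt{\kappa\chi}$ is attainable exactly when $1-\beta_2=\mathcal O(\chi^{-p}\kappa^{-1/2})$. Two momentum terms reach this threshold, and one does not. The behavior inside the jump and the case of nonstationary methods remain open.

## A Supplementary materials

### A.1 Proof of Theorem 1

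Replace $f$ by $(f(\cdot+x^*)-f(x^*))/(4L)$ and $\hat D_k$ by $\hat D_k/e$. Now $x^*=0$, the function $f\ge0$ is $1/4$-smooth, $\mu=1/(4\kappa)$, and $I\preceq\hat D_k\preceq\chi I$. With $c=1/100$,
$$abM=c\mu,\qquad a\rho^2\chi=cb\mu,\qquad\rho\le b\le ca.$$
Let $B_k=\max\{\hat D_k-M,0\}$. Then
$$(1-a)(\hat D_{k+1}-\hat D_k)\preceq caI,\qquad B_{k+1}-B_k\preceq(c\mu/a)I.\tag{4}$$
For the first inequality, entries grow by at most $\delta$ by (2), and either $a=1$ or $\delta\le ca$. The second is trivial if $M=\chi$. Otherwise the entries of $B_k$ grow by at most $\delta$ for $p=1$ and $\delta/(2M)$ for $p=2$. By the choice of $M$, this is at most $1/(400\kappa a)$.

Define $v_k=x_k-x_{k-1}$ and
$$w_k=x_k-\tfrac{1-b}bq_k,\qquad z_k=q_k+\rho w_k,\qquad m_k=v_k+q_k+\rho x_k,$$
$$F_k=f(x_k)+\big(1+\tfrac\rho{2b}\big)f(w_k),\qquad E_k(A)=\|q_k\|_A^2+\|z_k\|_A^2,$$
$$V_k=F_k+\tfrac{1-a}2\|m_k\|^2_{\hat D_k}+\tfrac a{2b}E_k(B_k).$$

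> **Lemma 1 (Descent lemma).** For all $k\ge0$, $(1+\rho/14)V_{k+1}\le V_k$.

*Proof.* Drop the index $k$, mark the index $k+1$ by $+$, and write $D=\hat D_k$. Put $u=D^{-1}\nabla f(y)$ and $h=(z^+-z)/b$. Substituting the updates gives
$$w^+-w=q^+=b(x^+-w),\qquad bh=q^+-q+\rho q^+,$$
$$m^+=(1-b)h+q^++z^+,\qquad-u=(1-a)(m^+-m)+ah.\tag{5}$$

*Function values.* Smoothness and convexity give, for every $\xi$,
$$f(x^+)-f(\xi)\le\langle u,x^+-\xi\rangle_D+\tfrac18\|u\|_D^2.$$
Sum this over $\xi=x,w,0$ with weights $1,b,\rho$. Then add $1+\rho/(2b)$ times the strong convexity inequality
$$f(w^+)-f(w)\le b\big(f(x^+)-f(w)\big)-\tfrac\mu{4b}\|q^+\|^2.$$
We obtain
$$F^+-F\le\langle u,m^+\rangle_D+\tfrac14\|u\|_D^2-\tfrac\rho2\big(f(x^+)+f(w)\big)-\tfrac\mu{4b}\|q^+\|^2.$$

*Quadratic terms.* By (5) and Jensen's inequality for $\|u\|_D^2$,
$$\langle u,m^+\rangle_D+\tfrac14\|u\|_D^2\le\tfrac{1-a}2\big(\|m\|_D^2-\|m^+\|_D^2\big)-\tfrac a2\|h\|_D^2-a\langle h,q^++z^+\rangle_D.$$
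Split $D=\min\{D,M\}+B$ in the last term. By Young's inequality, the first part contributes at most $\frac a4\|h\|_D^2+2aME^+(I)$. By the two expressions for $bh$, the second contributes at most
$$\tfrac a{2b}\big(E(B)-E^+(B)\big)-\tfrac{a\rho}b\|q^+\|_B^2.$$
Let $\tilde V$ be $V_{k+1}$ evaluated with the old matrices $D,B$. We have shown that $\tilde V\le V_k-\mathcal R+2aME^+(I)$, where
$$\mathcal R=\tfrac\rho2\big(f(x^+)+f(w)\big)+\tfrac\mu{4b}\|q^+\|^2+\tfrac a4\|h\|_D^2+\tfrac{a\rho}b\|q^+\|_B^2.$$

*Absorbing the errors.* We have $z^+=tq^++\rho x^+$ with $t=1-\rho(1-b)/b\in[0,1]$. Hence $E^+(A)\le3\|q^+\|_A^2+2\rho^2\|x^+\|_A^2$ for $A\succeq0$. Using $\|x^+\|^2\le2f(x^+)/\mu$, we get
$$E^+(I)\le\tfrac{12b}\mu\mathcal R,\qquad\tfrac{a\rho}bE^+(B)\le3\mathcal R.\tag{6}$$
Thus $2aME^+(I)\le24c\mathcal R$. By (4)–(6),
$$V_{k+1}-\tilde V\le ca\|h\|^2+\big(2ca+\tfrac{c\mu}{2b}\big)E^+(I)\le11c\mathcal R.$$
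Therefore $V_{k+1}\le V_k-\mathcal R/2$.

Finally, convexity gives $\rho F^+\le4\mathcal R$, and
$$\tfrac\rho2\|m^+\|_D^2\le\rho\|h\|_D^2+2\rho ME^+(I)+2\rho E^+(B)\le\mathcal R.$$
With (6), this yields $\rho\tilde V\le6.5\mathcal R$. So $\rho V_{k+1}\le7\mathcal R$, and the claim follows. ∎

*Proof of Theorem 1.* Since $w_0=x_0$ and $m_0=z_0=\rho x_0$, we have $V_0\le(2.5+2c)f(x_0)$. Lemma 1 gives $f(x_K)+f(w_K)\le3\exp(-\rho K/15)f(x_0)$. The point $y_k$ is a fixed linear combination of $x_k,x_{k-1},w_k$, so the complexity is at most $30/\rho$. ∎

### A.2 Auxiliary lemmas for the lower bounds

Call a run *strict* if $f\in\mathcal F(2\mu,L/2)$ and $eI\preceq H_k\preceq\Gamma I$. The proofs of Theorems 2 and 3 use only strict runs. In Sections A.2–A.4 we rescale $f$, $D_k$ and $\gamma_j$ so that $L=e=1$. Put $\lambda_0=2/(\kappa\chi)$ and
$$Q(z)=z^r-\sum_j\alpha_jz^{r-1-j},\qquad P(z)=\sum_j\gamma_jz^{r-1-j}.$$
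The generating functions in $z^{-1}$ satisfy $\hat y=\frac z{z-1}y_0-\frac PQ\hat u$. So the method depends only on $P/Q$, and we cancel common factors.

> **Lemma 2.** If the method has complexity $N$, then $Q(1)=0$, and for $\lambda\in[\lambda_0,1/2]$ all roots of $Q+\lambda P$ have modulus at most $\exp(-1/N)$.

*Proof.* A scalar quadratic with constant scaling gives a strict run with $u_k=\lambda y_k$. Then $\hat y=\frac z{z-1}\frac Q{Q+\lambda P}y_0$. This function has no pole in $|z|>\exp(-1/N)$, and $P,Q$ are coprime. ∎

Call the method *stable* if these scalar runs converge. Let $S$ be the shift, $(Sx)_k=x_{k+1}$. The next lemma turns a scalar signal into a divergent run.

> **Lemma 3 (Lifting lemma).** Let the method be stable, $\varrho>1$ and $4/\kappa\le\mu'<L'\le1/4$. Let $(m_k)_{k\in\mathbb Z}$ be nondecreasing, with values in $[2,\chi/2]$ and $m_k^p-m_{k-1}^p\le\delta/2$. For a real $\zeta\in\ell^2(\mathbb Z)$, put
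> $$y=P(\varrho S)\zeta,\quad u=-Q(\varrho S)\zeta,\quad g=m\odot u,\quad\mathcal C(j)=\langle g-\mu'y,\,S^j(y-g/L')\rangle.$$
> Suppose that for some $\phi_+,\phi_->0$,
> $$\mathcal C(j)\le\phi_+\varrho^j+\phi_-\varrho^{-j}\qquad(j\in\mathbb Z),\tag{7}$$
> with equality exactly at $j=0$. Then some strict run is unbounded.

*Proof. Finite dimension.* Since $\mathcal C$ is bounded, the gap in (7) for $j\neq0$ is at least a positive multiple of $\varrho^j+\varrho^{-j}$. Truncating $\zeta$ changes $\mathcal C$ uniformly by an arbitrarily small amount. After adjusting $\phi_+$ to restore equality at $0$, we may therefore assume that $\zeta,y,u$ are supported in a finite interval.

Regard these sequences as vectors on $\mathbb Z/T\mathbb Z$ with $T$ large. Outside the interval, let $m$ descend linearly from its last value to its first. Inequality (7) persists: $\mathcal C(j)$ is unchanged for $|j|\le T/2$, and for other $j$ it stays bounded while the right side is large.

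Set $D_k=\operatorname{diag}(S^km)$. Rule (1) holds with
$$H_k^p=D_{k-1}^p+\frac{D_k^p-D_{k-1}^p}{1-\beta_2}.$$
These entries are at most $(\chi/2)^p+\chi^p/2\le\chi^p$, and they are at least $1$ for large $T$.

*The objective.* For $k\ge0$, let
$$Y_k=\varrho^kS^ky,\quad G_k=\varrho^kS^kg,\quad A_k=G_k-\mu'Y_k,\quad B_k=Y_k-\frac{A_k}{L'-\mu'}.$$
With $\iota=L'/(L'-\mu')$, inequality (7) gives
$$\langle A_k,B_l\rangle=\iota\varrho^{k+l}\mathcal C(l-k)\le\iota(\phi_+\varrho^{2l}+\phi_-\varrho^{2k}),$$
with equality at $k=l$. So the finite convex function $\Psi(x)=\sup_{k\ge0}\{\langle A_k,x\rangle-\iota\phi_-\varrho^{2k}\}$ has $A_l\in\partial\Psi(B_l)$. Define
$$f_0(x)=\tfrac{\mu'}2\|x\|^2+\min_\xi\Big\{\Psi(\xi)+\tfrac{L'-\mu'}2\|x-\xi\|^2\Big\}\in\mathcal F(\mu',L').$$
At $x=Y_l$ the minimum is attained at $B_l$, so $\nabla f_0(Y_l)=G_l$. Also $y\ne0$, because $\mathcal C(0)>0$. Hence $(Y_k)$ is unbounded.

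*Starting from rest.* Let $r=\deg Q$, and let $P_j,Q_j$ be the coefficients of $P,Q$. Put $Z_k=\varrho^kS^k\zeta$ for $k\ge r$ and $Z_k=0$ otherwise. The sequences
$$Y_k'=\sum_jP_jZ_{k+j},\qquad U_k'=-\sum_jQ_jZ_{k+j}$$
satisfy the linear recursion in (3) and start from rest. For $k\ge r$ we have $Y_k'=Y_k$ and $D_kU_k'=\nabla f_0(Y_k')$. It remains to correct the first $r$ gradients.

Append a coordinate with objective $\lambda t^2/2$, scaling $1$ and initial value $R$, where $\lambda\in[\mu',L']$. Its iterates are $Rt_k$, where $t_k\to0$ by stability. Since $\gamma_0\ne0$, each $t_k$ is a polynomial in $\lambda$ of degree exactly $k$. Choose $\lambda$ outside a countable set, so that all $t_k$ are distinct and nonzero.

There is then $\eta>0$ such that each $X_k=(Y_k',Rt_k)$ with $k<r$ is at distance at least $3\eta R$ from all other iterates. Let $\xi_k$ be the required gradient correction at $X_k$; it does not depend on $R$. Add to the objective
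$$\sum_{0\le k<r}\psi\Big(\frac{X-X_k}{\eta R}\Big)\langle\xi_k,X-X_k\rangle,$$
where $\psi$ is smooth, supported in the unit ball, and $\psi(0)=1$. This makes the corrections and changes no later gradient. Its Hessian is $\mathcal O(1/R)$, so the run is strict for large $R$. ∎

### A.3 Proof of Theorem 2

Let the method have complexity $N$, and define
$$\Phi(s)=\frac{Q(z)+\lambda_0P(z)}{2Q(z)+P(z)},\quad z=\exp s,\qquad\text{so that}\qquad\frac QP=\frac{\Phi-\lambda_0}{1-2\Phi}.\tag{8}$$
By Lemma 2, this function is holomorphic and avoids $(-\infty,0]$ for $|z|>\exp(-1/N)$. Hence $\sqrt\Phi$ has positive real part there, and $\Phi>0$ for real $s>-1/N$. Its values at $z=1$ and $z=\infty$ are $\lambda_0$ and $1/2$.

Apply Harnack's inequality to $\operatorname{Re}\sqrt\Phi$ in the domains $\operatorname{Re}s>-1/N$, $\operatorname{Re}s>0$ and $|z|>1$. For $0<\omega\le\omega'$ this gives, respectively,
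$$\Phi(\omega)\le\lambda_0(1+N\omega)^2,\qquad\frac{\Phi(\omega')}{\Phi(\omega)}\le\Big(\frac{\omega'}\omega\Big)^2,\qquad\Phi(\omega)\ge\tfrac12\tanh^2\tfrac\omega2.\tag{9}$$
In particular, $\Phi(\omega)\ge\omega^2/10$ for $\omega\le1$. Taking $\omega=1/N$ yields $N\ge\sqrt{\kappa\chi/80}$, which settles the case $\Delta\le1$.

Quadratic growth of $\Phi$ corresponds to acceleration. The next lemma allows only nearly linear growth on the time scales where the scaling can change.

> **Lemma 4 (Growth lemma).** There is an absolute $C_0$ such that for every $R\ge2$ there is $C_R$ with the following property. If $\kappa,\chi\ge C_R$ and $\omega>0$ satisfies
> $$C_R\lambda_0\le\Phi(\omega)\le1/C_R,\qquad C_R\,\omega\max\{1,(\kappa\Phi(\omega))^{-p}\}\le\delta,\tag{10}$$
> then $\Phi(R\omega)\le C_0R\,\Phi(\omega)$.

*Proof.* Fix a smooth $\psi\ge0$, supported in $[-1,0]$, with integral $1$. Let $\hat\psi(s)=\int\psi(t)\exp(-st)\,dt$ and
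$$C_0=\frac2\pi\int(1+|\theta|)^4|\hat\psi(1+i\theta)|\,d\theta.$$
Suppose that for some $R$ the claim fails with every $C_R=n$. Index the counterexamples by $n$ and write $\Lambda_n=\Phi_n(\omega_n)$. By (9), $\omega_n\to0$.

*Step 1: a limiting method.* The functions $\sqrt{\Lambda_n/\Phi_n(\omega_ns)}$ map the right half-plane into itself and fix $1$, so they form a normal family. By (8) and (10), along a subsequence,
$$G_n(s):=\Lambda_n\frac PQ(\exp(\omega_ns))\longrightarrow G(s)$$
locally uniformly. Here $\sqrt G$ has positive real part, $G(1)=1$ and $0<G(R)\le1/(C_0R)$. The Schwarz–Pick lemma gives
$$|G(\sigma+i\theta)|\le G(\sigma)(1+|\theta|/\sigma)^4\qquad(\sigma>0).\tag{11}$$

*Step 2: the limit overshoots.* Its response to the input $u_0(t)=-R\psi(Rt)$ is
$$y_0(t)=\frac1{2\pi}\int G(s)\hat\psi(s/R)\exp(st)\,d\theta,\qquad s=\sigma+i\theta.$$
By (11) and Cauchy's theorem, this smooth real function does not depend on $\sigma>0$. The choices $\sigma=R$, $1/2$ and $1$ give
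$$|y_0(t)|\le\tfrac14\exp(Rt),\qquad y_0(t)=\mathcal O(\exp(t/2)),\qquad\int y_0(t)\exp(-t)\,dt=\hat\psi(1/R)\ge1.$$
Negative times contribute at most $1/4$ to the last integral. Thus $y_0\le1/4$ on $(-\infty,0]$, while $\sup_{t>0}y_0\ge3/4$.

For small $\phi>0$, the function $y_0(t)-\phi\exp t$ therefore has a positive maximum $\phi'$, attained only at positive times. For almost every such $\phi$, the maximizer $t_0$ is unique, because $\phi'$ is convex in $\phi$ and each maximizer $t$ gives the subgradient $-\exp t$. For almost every $\phi$ it is also nondegenerate, by Sard's theorem for $\exp(-t)y_0'(t)$. Fix such a $\phi$.

Let $C_b^2$ be the space of functions whose derivatives of order at most two are continuous and bounded. Call $\mathcal C\in C_b^2$ *exposed* if $\phi_\pm=\mathcal C(0)/2\pm\mathcal C'(0)$ are positive and
$$\phi_+\exp(t/2)+\phi_-\exp(-t/2)-\mathcal C(t)$$
is positive for $t\ne0$, with positive second derivative at $0$. This difference vanishes to first order at $0$ and grows at infinity. Hence exposed functions form an open subset of $C_b^2$.

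Write $\tilde y_0=\exp(-t/2)y_0$ and $\tilde u_0=\exp(-t/2)u_0$. The inequality $y_0(t)\le\phi\exp t+\phi'$ shows that $\tilde y_0(t_0+\cdot)$ is exposed.

*Step 3: a late push with a large scaling entry.* By (11) and Cauchy's estimates, the Fourier multiplier $G(1/2+i\theta)$ defines a continuous operator $\mathcal G$ on the Schwartz space. We have $\tilde y_0=-\mathcal G\tilde u_0$.

Choose a smooth probability density $\psi_1$ supported in $(t_0/2,\infty)$, on so small a neighborhood of $t_0$ that $t\mapsto\int\psi_1(x)\tilde y_0(x+t)\,dx$ is exposed. For small $\nu>0$, let $m$ be smooth and nondecreasing, equal to $\nu^2$ on $(-\infty,0]$ and to $1$ on $[t_0/2,\infty)$. Set
$$u=\tilde u_0+\nu\psi_1,\qquad y=-\mathcal Gu,\qquad g=mu,$$
$$\mathcal C(t)=\int(g-\nu^2y)(x)\,(y-g)(x+t)\,dx.$$
Since $g=\nu\psi_1+\nu^2\tilde u_0$, the function $\mathcal C/\nu$ tends in $C_b^2$ to the exposed function above as $\nu\to0$. Fix $\nu<1$ with $\mathcal C$ exposed. Then replace $u$ by a real Schwartz function with compactly supported Fourier transform, so close to $u$ that the recomputed $\mathcal C$ is still exposed.

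*Step 4: return to discrete time.* Define $y_n$ from $u$ using $G_n$ instead of $G$. Since the frequencies of $u$ are bounded, $y_n\to y$ in the Schwartz space. The Riemann sums
$$\mathcal C_n(t)=\omega_n\sum_k(g-\nu^2y_n)(\omega_nk)\,(y_n-g)(\omega_nk+t)$$
converge to $\mathcal C$ in $C_b^2$, so they are exposed for large $n$.

Put $M_n=4\nu^{-2}\max\{1,1/(\kappa_n\Lambda_n)\}$. We apply Lemma 3 with
$$\varrho=\exp(\omega_n/2),\quad m_k=M_nm(\omega_nk),\quad\mu'=\nu^2M_n\Lambda_n,\quad L'=M_n\Lambda_n,$$
and with the sequences $u_k=\Lambda_nu(\omega_nk)$ and $y_k=y_n(\omega_nk)$. Its hypotheses hold for large $n$:

- The symbol of $Q(\varrho S)$ does not vanish on the frequencies of $(u_k)$, since $G_n$ is finite there. Dividing by it gives the required $\zeta\in\ell^2$.
- We have $m_k\ge2$ and $\mu'\ge4/\kappa_n$. By (10) and $\kappa_n,\chi_n\ge n$, both $M_n/\chi_n$ and $L'$ tend to zero.
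- The increments of $m_k^p$ are $\mathcal O(M_n^p\omega_n)=\mathcal O(\delta_n/n)$.
- The correlation at $j$ is a positive multiple of $\mathcal C_n(\omega_nj)$, which gives (7).

The $n$-th method thus has an unbounded run, a contradiction. ∎

*Proof of Theorem 2.* Assume that $\Delta>1$ and, without loss of generality, $\epsilon\le1$. For bounded memory take $\epsilon=1$. Choose $R\ge2$ with $C_0\le R^{\epsilon/2}$, and take $C_R\ge10$. Below, $c$ and $C$ are positive constants depending only on $\epsilon$.

Let $\mathcal Z$ be the set of $\omega\in(0,1]$ that satisfy (10). If $[\omega,\omega']\subset\mathcal Z$, we iterate Lemma 4 and use (9) for the last step to get
$$\Phi(\omega')/\Phi(\omega)\le R^2(\omega'/\omega)^{1+\epsilon/2}.\tag{12}$$
The left side is also at most $\kappa\chi$. Hence on such intervals
$$\Phi(\omega')/\Phi(\omega)\le J\,\omega'/\omega,\tag{13}$$
with $J=R^2(\kappa\chi)^{\epsilon/2}$.

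*Bounded memory.* For memory at most $r$, (13) holds with $J$ depending only on $r$. Indeed, every zero or pole $z_i$ in (8) lies in the unit disc. So for $\omega\le1$,
$$1\le\frac{|\exp\omega-z_i|}{\max\{\omega,|1-z_i|\}}\le3.$$
Thus $(0,1]$ splits into at most $2r+1$ pieces, on each of which $\Phi$ is within a factor $3^r$ of a monomial with integer exponent. Intersect these pieces with $[\omega,\omega']$. A piece with exponent at most one satisfies (13) with $J=9^r$. For a piece with exponent at least two, (12) bounds the ratio of its endpoints in terms of $r$, and (9) then bounds the growth of $\Phi$. Multiplying over the pieces proves the claim.

*Combining the scales.* Let $\omega_1\le1$ be the first positive point where $\Phi=1/C_R$. Let $\omega_0$ be the last earlier point where $\Phi=C_R\lambda_0$. By (9),
$$1/N\le\omega_0\le C/\sqrt{\kappa\chi}.$$
Put $\omega_2=\min\{\omega_1,\delta/C_R\}$. Since $\delta>\kappa^{-1/2}$ and $\chi$ is large, $\omega_2\ge\omega_0$. Either $\Phi(\omega_2)=1/C_R$, or $\omega_2=\delta/C_R$ and $\Phi(\omega_2)\ge\omega_2^2/10$. In both cases $\Phi(\omega_2)\ge c\bar\delta\omega_2$.

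Let $\omega_3$ be the supremum of $\{\omega_0\}\cup([\omega_0,\omega_2]\setminus\mathcal Z)$, and let $\Phi_3=\Phi(\omega_3)$. By (13),
$$\Phi_3\ge c\bar\delta\omega_3/J.\tag{14}$$
If $\omega_3=\omega_0$, this gives $N\ge c\kappa\chi\bar\delta/J\ge cN_*/J$.

Otherwise $\omega_3$ lies in the closure of the set where the second condition of (10) fails. Since $C_R\omega\le\delta$ on $[\omega_0,\omega_2]$, we get $C_R\omega_3\ge\delta(\kappa\Phi_3)^p$. With (14), this yields
$$\Delta(\kappa\Phi_3)^{p-1}\le CJ.$$
For $p=1$, this is excluded by $\Delta\ge W$ once $W>CJ$. For $p=2$, we combine it with (9) and (14):
$$\frac1{N^2}\le\omega_0^2\le\frac{\omega_3^2\,\Phi(\omega_0)}{\Phi_3}\le\frac{CJ^2\Phi_3}{\bar\delta^2\kappa\chi}\le\frac{CJ^3}{(\kappa\bar\delta)^2\chi\Delta}.$$
In all cases $N\ge cN_*/J^{3/2}$, which proves both statements. ∎

### A.4 Proof of Theorem 3

Here all constants are absolute. Write $s=z-1$. By Lemma 2, the roots of $Q+\lambda P$ satisfy $|1+s|<1$ and $|s|\ge1/(2N)$. If cancellation leaves $\deg Q=1$, the root is $s=-\lambda\gamma_0$. Then $\gamma_0\le4$ and $N\ge\kappa\chi/16$.

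Otherwise write
$$Q=s(s+a),\qquad P=\gamma(1+\tau s).$$
For momentum $1-a$, PHB has $\tau=1$ and PN has $\tau=2-a$. Let $s_1,s_2$ be the roots of $s^2+(a+\lambda\gamma\tau)s+\lambda\gamma$. The choices $\lambda=1/2$ and $1/4$ give $\gamma>0$ and $\gamma(1+|\tau|)\le40$. Moreover,
$$\lambda\gamma=|s_1s_2|\ge\frac1{4N^2},\qquad\Big|\frac a{\lambda\gamma}+\tau\Big|=\Big|\frac1{s_1}+\frac1{s_2}\Big|\le4N.$$
Using these at $\lambda_0$ and $2\lambda_0$, we obtain
$$N\ge\frac1{2\sqrt{\lambda_0\gamma}},\qquad N\ge\frac{|a|}{16\lambda_0\gamma}.\tag{15}$$

> **Lemma 5.** There is $c_1>0$ with the following property. Consider a stable method of the above form, with $\gamma>0$ and $\gamma(1+|\tau|)\le40$. Let $\chi\ge8$, $1/(c_1\kappa)\le\Lambda\le c_1\bar\delta$ and $\omega=\sqrt{\gamma\Lambda}$. If $|a|\le\omega^2$ and $\eta:=(1+|\tau|)\omega\le c_1$, then some strict run is unbounded.

*Proof.* Fix a nonzero real $\psi\in C_c^\infty(\mathbb R)$, and let $\varphi(t)=(1+\tanh t)/2$. For $\sigma,\nu\in[0,1]$ and a small constant $\iota>0$, take
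$$\varrho=\exp(\sigma\omega),\quad\zeta_k=\psi(\omega k)/\gamma,\quad m_k=2(1+\nu\varphi(\omega k)),\quad\mu'=2\Lambda\iota,\quad L'=2\Lambda/\iota.$$
By Taylor's formula, the sequences $y$ and $g/(2\Lambda)$ of Lemma 3 are samples at $t=\omega k$ of functions
$$\tilde y=\psi+\mathcal O(\eta),\qquad\tilde g=-(1+\nu\varphi)(\psi''+2\sigma\psi'+\sigma^2\psi)+\mathcal O(\eta).$$
The errors are in $C^3$, and the supports are uniformly bounded. The correlation at $j$ is a positive multiple of $\tilde{\mathcal C}(\omega j)$, where
$$\tilde{\mathcal C}(t)=\omega\sum_k(\tilde g-\iota\tilde y)(\omega k)\,(\tilde y-\iota\tilde g)(\omega k+t).$$

In $C_b^2$, this function is within $\mathcal O(\iota+\sigma+\nu+\eta)$ of $\int\psi'(x)\psi'(x+t)\,dx$. The latter has compact support and a unique, positive, nondegenerate global maximum at $0$. So for small parameters, $\tilde{\mathcal C}'(0)=0$ implies that $\tilde{\mathcal C}$ has a strict positive global maximum at $0$. Then (7) holds with $\phi_+=\phi_-$.

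Comparing the sum with an integral and integrating by parts gives
$$\frac{\tilde{\mathcal C}'(0)}{1-\iota^2}=\frac\nu2\int\varphi'\psi'^2-2\sigma\int\psi'^2+\mathcal O(\eta+\nu\sigma).$$
For $\nu=C_1\eta$ with $C_1$ large, this is positive at $\sigma=0$. It is negative at $\sigma=C_2\nu$ if $C_2$ is large and $c_1$ is then taken small. Hence it vanishes at some $\sigma\in(0,C_2\nu)$.

The increments of $m_k^p$ are $\mathcal O(\eta\omega)=\mathcal O(\Lambda)$. For small $c_1$ they are at most $\delta/2$, and $4/\kappa\le\mu'<L'\le1/4$. Lemma 3 applies. ∎

*Proof of Theorem 3.* Take $\Lambda=c_2\bar\delta$ with $c_2=\min\{c_1,c_1^2/72\}$. For large $C$, the hypotheses give $\Lambda\ge1/(c_1\kappa)$. By Lemma 5, a method of finite complexity has $|a|>\gamma\Lambda$ or $\eta>c_1$.

In the first case, (15) gives $N\ge c_2\kappa\chi\bar\delta/32$. The second case cannot occur for $|\tau|\le2$, since $\gamma\le8$. This proves (a).

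In general $\eta\le40\sqrt{\Lambda/\gamma}$, so the second case forces $\gamma=\mathcal O(\bar\delta)$. Then (15) gives $N=\Omega(\sqrt{\kappa\chi/\bar\delta})$. This proves (b).

The tuning of [1] has $\gamma=1$, $a=2/(1+\sqrt{\kappa\chi})$ and $\tau=2-a$. It is stable, because the roots of
$$z^2-(1-\lambda)(2-a)z+(1-\lambda)(1-a)$$
lie in the open unit disc for $0<\lambda<1$. Under the hypothesis of (c) we have $a\le\Lambda$, so Lemma 5 gives unbounded query points. In the notation of [1], these points $x_g^k$ are convex combinations of $x^0,\dots,x^k$. Hence $(x^k)$ is unbounded as well. ∎

### A.5 Proof of Proposition 1

We return to the original units. The scalar run with objective $et^2/2$ and scaling $e$ is a Hessian run. It converges if the method has finite complexity on Hessian runs, and also for the tuning of [1].

By continuity of the roots, the scalar runs with scaling $e$ and curvature near $e$ converge too. As in Lemma 3, choose one whose iterates are distinct and nonzero, and append it to a given strict run.

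The resulting query points $X_k$ are the centers of pairwise disjoint balls, with some radii $r_k>0$. The curvatures of the resulting objective $F$ and the entries of its matrices $H_k$ lie in a compact subinterval of $(\mu,L)$.

Let $F_k$ be the quadratic with Hessian $H_k$ that has the same value and gradient as $F$ at $X_k$. Fix a smooth $\psi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. In the $k$-th ball, replace $F$ by
$$F+\psi_k(F_k-F),\qquad\psi_k(X)=\psi\big(\eta\log(\|X-X_k\|/r_k)\big).$$
For $j=1,2$ we have $\|\nabla^j\psi_k\|=\mathcal O(\eta\|X-X_k\|^{-j})$. So the new Hessian is, almost everywhere,
$$(1-\psi_k)\nabla^2F+\psi_kH_k+\mathcal O(\eta L).$$
For small $\eta>0$, every finite set of these modifications stays in $\mathcal F(\mu,L)$, and so does their pointwise limit.

The gradients at the query points are unchanged, and the Hessians there equal $H_k$. Thus every strict run is the projection of a Hessian run, with matching gradients. An unbounded strict run gives an unbounded Hessian run, and complexity $N$ on Hessian runs implies complexity $N$ on strict runs. Since Theorems 2 and 3 were proved using only strict runs, the proposition follows. ∎
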